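# Matching the Optimal Number of Evacuees in Undirected Dynamic Flow Networks with a Constant-Factor Longer Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathsf{flow}_t(S)$ be the number of evacuees who can reach a set $S$ of facilities by time $t$ in a dynamic flow network. Suriya et al. proved that this function is submodular, which gives a $(1-1/e)$-approximation for placing $\kappa$ facilities. We show that, on undirected networks, the loss disappears when the deadline is extended by a constant factor. For an absolute constant $C$ and every deadline $t\ge1$, a deterministic polynomial-time algorithm places at most $\kappa$ facilities that receive, by time $Ct$, at least as many evacuees as the best $\kappa$ facilities receive by time $t$. The graph, capacities, transit times and populations are arbitrary. Facilities are placed at vertices, and evacuees may wait and take different routes.

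With opening costs, the same extension lets us match the optimal number of evacuees minus cost, and the minimum cost of a complete evacuation. We also match the optimal number of evacuees for a budget, exceeding the budget by less than the largest opening cost. Our constant is large. Unless P = NP, it cannot be less than 2, and no constant works for directed networks.

**2012 ACM Subject Classification** Theory of computation → Network flows; Theory of computation → Facility location and clustering

**Keywords and phrases** Dynamic Networks, Facility Location, Partial Evacuation, Resource Augmentation, Submodular Functions

## 1 Introduction

Facility location problems ask where to open a limited number of facilities so that a population is served well. In evacuation planning, distance alone is a poor measure of service, because roads become congested. A dynamic flow network [9] accounts for this by giving each edge both a transit time and a capacity.

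For fixed facilities, a quickest evacuation can be computed in polynomial time [12]. Choosing the facilities is harder, and most algorithms that minimize the evacuation time concern paths and trees [11]. For general graphs, Belmonte et al. [3] give an approximation scheme whose running time is exponential in the number of facilities.

Suriya, Suppakitpaisarn, Chaidee and Sukkasem [19] proposed to fix the deadline and count the people who meet it. They proved that this count is a monotone submodular function of the set of facilities. The greedy algorithm therefore saves a $1-1/e$ fraction of the optimal number. This ratio cannot be improved at the exact deadline unless P = NP (Section 4).

Two special cases suggest that extra time can replace this loss. Without capacities, we obtain the $k$-center problem with outliers. There the optimal number of clients can be served within three times the radius [6], and the result extends to opening costs [5]. Without transit times, and when everybody must be served, we obtain simultaneous source location. Andreev et al. [2] solve that problem with capacities exceeded by a factor $O(\log^2|V|\log\log|V|)$. John et al. [14] obtain $\tilde O(\log^{1.5}|V|)$ for polynomially bounded capacities. We know of no published result of this kind for partial evacuation with both capacities and transit times on general graphs.

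### 1.1 Our Contributions

We study the two problems of [19], and also allow opening costs and a restricted set of candidate sites.

- **Problem 1:** Maximize the number of evacuees who meet the deadline, subject to a budget.
- **Problem 2:** Minimize the cost of facilities with which everybody meets the deadline.

Our main result, Theorem 13, concerns Problem 1.

> There is an absolute constant $C$ such that, given an undirected dynamic flow network and integers $t,\kappa\ge1$, we can find in polynomial time a set $S$ of at most $\kappa$ vertices with
> $$\mathsf{flow}_{Ct}(S)\ \ge\ \max_{|O|\le\kappa}\mathsf{flow}_t(O).$$

With general costs, the same number of evacuees is reached while the budget is exceeded by less than the largest opening cost. For Problem 2, we evacuate everybody by time $Ct$ at no more than the optimal cost for time $t$. We also match the optimal number of evacuees minus cost (Theorem 11). The algorithms are polynomial in the binary length of the input.

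Giving the greedy algorithm a longer deadline $t'$ does not suffice. Take a star with $\kappa$ leaves, unit capacities, zero transit times and $M$ evacuees per leaf, where $t'+1<M<(\kappa-1)(t'+1)$. The leaves receive everybody at once, but the greedy algorithm opens the center and misses some evacuees (compare [14]).

Our proof has three steps.

1. We evacuate any prescribed population at optimal cost.
2. We put a price on facilities and decide whom to evacuate, with no loss. Here we use a property beyond submodularity: facilities of small marginal value can simultaneously forward their excess evacuees to the facilities already chosen.
3. We interpolate, again with no loss, between a solution below the budget and one above it.

The use of a price and two bracketing solutions follows Jain and Vazirani [13]. Other borrowed ideas are credited where they appear.

### 1.2 Paper Organization

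Section 2 defines the problems and collects the tools. Section 3 proves the algorithmic results. Section 4 shows which relaxations are necessary, and Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Problem Definition

Let $G=(V,E)$ be an undirected graph. Each edge $e$ has an integer capacity $c(e)\ge1$ and an integer transit time $d(e)\ge0$. Each vertex $v$ has an integer number $n(v)\ge0$ of evacuees. A facility can be opened at $v\in F\subseteq V$ at an integer cost $w_v\ge0$. We assume that the largest cost $w_{\max}$ is positive. The setting of [19] is $F=V$ and $w\equiv1$. For a vector $\mu$, we write $\mu(X)$ for its sum over $X$. We also write $a^+=\max\{a,0\}$.

For an integer $t\ge1$, the time-expanded network $G_t$ has nodes $v(\theta)$ for $v\in V$ and $0\le\theta\le t$. It has waiting arcs $(v(\theta),v(\theta+1))$ of infinite capacity. For every edge $e=uv$ and $0\le\theta\le t-d(e)$, it has arcs $(u(\theta),v(\theta+d(e)))$ and $(v(\theta),u(\theta+d(e)))$ of capacity $c(e)$. The integer $\mathsf{flow}_t(S)$ is the maximum flow into $\{s(t):s\in S\}$ when each node $v(0)$ supplies at most $n(v)$.

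▶ **Problem 1.** *Given $t$ and an integer $\kappa\ge0$, maximize $\mathsf{flow}_t(S)$ over $S\subseteq F$ with $w(S)\le\kappa$.*

▶ **Problem 2.** *Given $t$, minimize $w(S)$ over $S\subseteq F$ with $\mathsf{flow}_t(S)=n(V)$.*

Let $o_t(X,S)$ be the maximum flow into $S$ in $G_t$ when the vertices of $X$ have unlimited supply and the others have none. The following facts are known, and they also hold for rational supplies.

▶ **Proposition 1.**

(a) *The function $\mathsf{flow}_t$ is monotone and submodular [19].*

(b) *We have $\mathsf{flow}_t(S)=\min_{X\subseteq V}\{n(V\setminus X)+o_t(X,S)\}$, and this value can be computed in polynomial time [9, 12].*

(c) *The vectors $\mu\le n$ that can be completely evacuated to $S$ by time $t$ form a polymatroid [16]. By (b), any such vector can therefore be raised in polynomial time, one coordinate at a time, to one of total $\mathsf{flow}_t(S)$.*

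### 2.2 Flows and Routings

Up to constant factors in time, dynamic flows can be replaced by static ones, as in Fleischer and Skutella [8]. Throughout, $T$ is a positive integer and $O(\cdot)$ hides absolute constants only.

▶ **Definition 2.** *A **$T$-routing** is a finite family of directed walks in $G$ with nonnegative weights, such that each walk has transit time at most $T$ and each edge $e$ has load at most $Tc(e)$. The load is the total weight of all traversals of $e$. Walks without edges are allowed. The **start vector** and **end vector** record the weight that starts and ends at each vertex.*

▶ **Lemma 3.**

(a) *A flow in $G_t$ gives a $4t$-routing, and a $T$-routing gives a flow in $G_{2T}$, with the same start and end vectors.*

(b) *Reversing a $T$-routing or lowering its weights gives a $T$-routing. Multiplying its weights by a positive integer $a$ gives an $aT$-routing. Adding or concatenating a $T$-routing and a $T'$-routing gives a $(T+T')$-routing.*

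(c) *Let $x_{uv}$ denote the weight sent from $u$ to $v$. If some $T$-routing satisfies given linear constraints on the $x_{uv}$, then a $2T$-routing satisfying them can be found in polynomial time.*

**Proof.** For (a), decompose the flow into paths and project them to $G$. The load of $e$ is at most $2(t+1)c(e)\le 4tc(e)$. Conversely, send a $1/T$ fraction of the weight of each walk at each of the times $0,\dots,T-1$. Part (b) follows from the definition.

For (c), solve a linear program with the given constraints and a static $u$–$v$ flow $\varphi_{uv}$ of value $x_{uv}$ for each pair, subject to
$$\sum_e d(e)\varphi_{uv}(e)\le Tx_{uv},\qquad \sum_{u,v}\varphi_{uv}(e)\le Tc(e).\tag{1}$$
Decompose each flow, and delete its cycles and its paths longer than $2T$. At least half of its value remains, so scaling by a factor at most 2 restores $x_{uv}$. ◀

We use (b) without further mention. In particular, a constant number of successive moves, each an $O(T)$-routing, form an $O(T)$-routing.

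### 2.3 Submodular Maximization and Bipartitions

▶ **Theorem 4** (Sviridenko [20])**.** *A nonnegative monotone submodular function, given by a value oracle, can be maximized within a factor $1-1/e$ under a knapsack constraint in polynomial time.*

▶ **Theorem 5** (Bhalgat, Chakraborty and Khanna [4])**.** *Given a loopless graph with nonnegative edge weights, one can find in polynomial time a bipartition in which every vertex has at least $1/5$ of its weighted degree on edges to the other side.*

Theorem 5 follows from their $(3+\varepsilon)$-approximate equilibrium of the cut game, for any $\varepsilon\le1$. We call such a bipartition *good*.

## 3 Proof for the Main Results

In Sections 3.1–3.3, costs may be nonnegative rationals. Binary searches over costs then use multiples of a common denominator.

### 3.1 Regions around Terminals

Suppose that the evacuees have been gathered at a set $S\subseteq F$ of *terminals*, with mass $m_s>0$ at $s$. The next lemma shows that each terminal either can send a constant fraction of its mass to other terminals, or lies in a region that few evacuees can enter or leave. Its linear program is the minimum cost multiflow problem studied by Karzanov [15].

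▶ **Lemma 6.** *Given $S$, $m$ and $T$, we can compute in polynomial time a loopless weighted graph $H$ on $S$, with weighted degrees $h_s\le m_s$, and the following further data. Call $s$ **thin** if $h_s\le m_s/20$ and **thick** otherwise. Every thin $s$ has a region $U_s\subseteq V$ containing $s$ and a set $A_s\subseteq U_s\cap F$. The regions are pairwise disjoint, and the following hold.*

(a) *Some $8T$-routing sends the weight of every edge of $H$ between its ends, in both directions.*

(b) *Consider a $T$-routing with start vector at most $m$. A walk is **crossing** for a thin $s$ if it starts at $s$ and leaves $U_s$, or starts at another terminal and ends in $U_s$. These walks have total weight at most $4h_s$.*

(c) *In such a routing, the walks ending in $U_s$ can be redirected to end at $s$, for all thin $s$ simultaneously, so that the result is a $9T$-routing.*

(d) *For $A\subseteq U_s\cap F$, let $g_s(A)$ be the value of $\mathsf{flow}_{2T}(A)$ in $G[U_s]$ when the only supply is $m_s/20$ at $s$. Then $g_s(A_s)\ge m_s/40$, and $w(A_s)\le w(A)$ whenever $g_s(A)=m_s/20$.*

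**Proof.** Put $c'(e)=Tc(e)$ for $e\in E$. Attach a leaf $s'$ to each terminal $s$ by an edge with transit time 0 and $c'=m_s$. Over paths $P$ joining two distinct leaves of this kind, solve
$$\max\Big\{\sum_P(8T-d(P))x_P:\ x\ge0,\ \sum_{P\ni e}x_P\le c'(e)\text{ for all }e\Big\}.$$
The dual asks for $z\ge0$ such that these leaves are pairwise at distance at least $8T$ under the lengths $d+z$. Shortest paths give a separation oracle, so both programs can be solved in polynomial time [10]. By complementary slackness, edges with $z_e>0$ are saturated, and paths with $x_P>0$ have $(d+z)$-length exactly $8T$.

Let the weight of $rs$ in $H$ be the total $x$-weight of the paths between $r'$ and $s'$. Then $h_s\le m_s$, and (a) holds.

If $s$ is thin, its leaf edge is unsaturated and so has length 0. Let $U_s$ consist of the vertices of $V$ within $(d+z)$-distance $2T$ of $s$. These sets are disjoint. View each edge as a segment along which $d$ and $z$ are spread uniformly. Let $z_s(e)$ be the part of $z_e$ inside the open ball of radius $4T$ around $s$.

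Every point of a path with $x_P>0$ is within $4T$ of one of its ends. Hence $P$ meets the ball only if $s'$ is an end of $P$, and then only in the half of $P$ next to $s'$. It follows that $z_s(P)\le4T$ and
$$\sum_e c'(e)z_s(e)=\sum_Px_Pz_s(P)\le4Th_s.\tag{2}$$

For (b), prefix each walk with the leaf edge at its start. All loads are then at most $c'$. A crossing walk $W$ contains a piece inside the ball that runs from distance 0 to distance $2T$, or from distance $4T$ to distance $2T$. This piece has $(d+z)$-length at least $2T$ and $d$-length at most $T$. Thus $z_s(W)\ge T$, counting repeated edges with multiplicity, and (2) gives (b).

For (c), replace a walk from $s$ into $U_s$ by the trivial walk. For any other walk $W$ ending in $U_s$, choose a traversal of an edge $e$ with probability $z_s(e)/z_s(W)$. Then choose a path $P\ni e$ with probability $x_P/c'(e)$. Follow $W$ up to $e$ and then $P$ to $s$, omitting leaf edges. Split the weight of $W$ according to these probabilities. The total weight that follows a given $P$ to $s$ is at most
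$$\sum_{e\in P}c'(e)\cdot\frac{z_s(e)}{T}\cdot\frac{x_P}{c'(e)}\le4x_P.$$
Since $P$ has two ends, the load of an edge $e$ grows by at most $8c'(e)$. Transit times grow by at most $8T$.

For (d), call a budget successful if Theorem 4, applied to $g_s$, returns a set of value at least $m_s/40$. The budget $w_s$ is successful. Binary search finds a successful budget that is zero or has an unsuccessful predecessor. Let $A_s$ be the set returned for it. No set of value $m_s/20$ fits in an unsuccessful budget, which proves (d). ◀

We record three consequences. The first two follow from Lemma 3(a) and the disjointness of the regions, and the third from part (a).

- **(R1)** If walks of total weight $\omega$ in a $T$-routing start at $s$, stay in $U_s$ and end in $A$, then $g_s(A)\ge\min\{\omega,m_s/20\}$.
- **(R2)** If each thin $s$ holds $O(g_s(A))$ evacuees for its own set $A$, one $O(T)$-routing moves them all into these sets.
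- **(R3)** In a good bipartition of $H$, the terminals $s$ on one side can each send up to $20h_s$ to the other side by one $O(T)$-routing. Each terminal $r$ there receives at most $100h_r$.

### 3.2 Evacuating a Prescribed Population

A *fractional solution* for $(\mu,T)$ consists of $y\in[0,1]^F$ and a $T$-routing $x$ from $\mu$ into $F$ whose walks are paths. For every $v\in F$, the paths ending at $v$ must have start vector at most $y_v\mu$ and load at most $y_vTc(e)$ on each edge $e$.

▶ **Lemma 7.** *From a fractional solution we can compute in polynomial time terminals $S\subseteq F$, masses $m_s>0$, and $O(T)$-routings*

(i) *from $m$ to a vector at most $\mu$;*

(ii) *from $\mu$ to a vector at most $72m$;*

(iii) *from $m$ into $F$, sending $a_{sv}$ from $s$ to $v$, where $\sum_s w_sa_{sv}/m_s\le\frac32w_vy_v$ for all $v\in F$.*

**Proof.** We run Algorithm 1. It switches evacuees between intersecting paths, in the spirit of Pym's linkage theorem [17].

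---

**Algorithm 1** Gathering evacuees at terminals.

Give each path the residual weight $r_P=x_P$. Let $R(v)$ denote the current residual weight of the paths ending at $v$. While $r\ne0$, perform the following round.

1. Choose a terminal $s$ with $R(s)>0$ that minimizes $w_sy_s/R(s)$. Fix $L_s=R(s)/y_s$, and fix $q_P=r_P/y_s$ for the paths $P$ ending at $s$.
2. Scan each $P$ with $q_P>0$ backwards from $s$, with an allowance of $8q_P$. At each vertex, spend the allowance on removing residual weight from paths through that vertex, taking paths that end at $s$ first. Move on only when no residual path passes through the vertex and some allowance is left. Call the removed weight *absorbed*, and let $m_s$ be its total in this round.
3. Apply the following two rules until neither applies.
   - If $R(v)>0$ and the weight absorbed so far from paths ending at $v$ is at least $R(v)/8$, delete their residual weight and call it *relayed*.
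   - If the residual weight starting at $u$ is positive and less than $7\mu(u)/8$, delete it.

---

The allowances of a round total $8L_s>R(s)$, so $R(s)=0$ after Step 2. There are thus at most $|F|$ rounds. Each round divides by only one input number, so all numbers have polynomial length.

*The routings.* Send absorbed weight along its own path to the vertex where it was removed, and then along the scanned path to $s$. Once a scan crosses an edge, no residual path contains that edge. Hence each edge is crossed by scans in at most one round. In that round the added load is at most $8\sum_{P\ni e}q_P\le8Tc(e)$. We obtain a $9T$-routing from a vector at most $\mu$ to $m$, and its reverse is (i).

Continuing (i) along the original paths gives the routing in (iii). Here $a_{sv}$ is the weight absorbed in the round of $s$ from paths ending at $v$.

The relayed weight of the paths ending at $v$ is at most $8\sum_sa_{sv}$. It can go to $v$ and then backwards along (iii), multiplied by 8. So the absorbed and relayed weight together reach a vector at most $9m$. By the second rule, this weight includes at least $\mu(u)/8$ from every $u$. Multiplying by 8 gives (ii).

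*The costs.* Fix a round, and let $D$ be the set of starting vertices of the paths whose allowance is not exhausted. The scanned paths starting outside $D$ have total $q$-weight at most $m_s/8$. For $u\in D$, all residual weight starting at $u$ is absorbed in this round, and it was at least $7\mu(u)/8$. The scanned paths starting at $u$ have $q$-weight at most $\mu(u)$. Therefore
$$L_s\le\tfrac18m_s+\tfrac87m_s=\tfrac{71}{56}m_s.$$

Now fix $v$ with $\sum_s a_{sv}>0$. Let $\rho$ be the value of $R(v)$ at the start of the last round that absorbs weight from paths ending at $v$. By the first rule, $\sum_sa_{sv}\le\rho/8+\rho$. In that round and all earlier ones, Step 1 ensures $w_s/L_s\le w_vy_v/\rho$. Hence
$$\sum_s\frac{w_sa_{sv}}{m_s}\le\frac{71}{56}\cdot\frac98\,w_vy_v\le\frac32\,w_vy_v.$$
◀

We remove the remaining loss in cost with the round-or-cut method, as used for example in [5].

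▶ **Proposition 8.** *Let $\mu$ and $T$ be given. Call $O\subseteq F$ feasible if $\mu$ has a $T$-routing into $O$. If a feasible set exists, we can compute in polynomial time a set $Q\subseteq F$, costing no more than any feasible set, such that $\mu$ has an $O(T)$-routing into $Q$.*

**Proof.** Fix a cost bound $\kappa$. Consider the linear program (1), with $v\in F$, together with $y\in[0,1]^F$ and
$$\sum_vx_{uv}=\mu(u),\quad x_{uv}\le y_v\mu(u),\quad\sum_u\varphi_{uv}(e)\le y_vTc(e),\quad\sum_vw_vy_v\le\kappa.$$
Every feasible $O$ of cost at most $\kappa$ gives a solution in which $y$ is the indicator of $O$. Given any solution, we either round it or cut it off by an inequality valid for all these indicators.

As in Lemma 3(c), the solution yields a fractional solution for $(\mu,2T)$. Apply Lemma 7. Choose $T'=O(T)$ so large that (iii) is a $T'$-routing, and so is (i) followed by any $T$-routing. Apply Lemma 6 to $(S,m,T')$.

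If $O$ is feasible, then $m$ has a $T'$-routing into $O$. For thin $s$, the walks from $s$ that stay in $U_s$ have weight at least $m_s-4h_s\ge m_s/20$. By (R1) and Lemma 6(d), the indicator of $O$ satisfies
$$\sum_{v\in U_s\cap F}w_vy_v\ge w(A_s).\tag{3}$$
If the current $y$ violates one of these inequalities, we return it as a cut.

Otherwise, let $U$ be the union of the regions. Let $Z$ consist of the thick terminals with $\sum_{v\in U}a_{sv}\ge m_s/4$, and let $Y$ consist of the other thick terminals. By (iii),
$$\tfrac34w(Y)\le\sum_{v\in F\setminus U}\sum_s\frac{w_sa_{sv}}{m_s}\le\tfrac32\sum_{v\in F\setminus U}w_vy_v.$$
Take a good bipartition $(S_0,S_1)$ of $H$, named so that $w(Y\cap S_0)\le w(Y)/2$. Let $Q$ be the union of $Y\cap S_0$ and all the sets $A_s$. The last inequality and (3) give $w(Q)\le\kappa$.

We move $m$ into $Q$ in three stages.

1. The terminals of $Y\cap S_1$ send their mass to $S_0$ by (R3). Every other terminal $s$ now holds at most $101m_s$.
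2. The terminals of $Z$ use their walks of (iii) that end in $U$, redirected by Lemma 6(c) and multiplied by at most 404. By Lemma 6(b), each thin $s$ receives $O(h_s)$.
3. Each thin $s$ sends its $O(m_s)$ evacuees into $A_s$ by (R2).

Together with (ii), this gives an $O(T)$-routing of $\mu$ into $Q$.

The cuts (3) have polynomially bounded length. In polynomial time, the ellipsoid method [10] therefore either reaches a point that we round, or proves that no feasible set costs at most $\kappa$. Binary search on $\kappa$ completes the proof. ◀

### 3.3 Deciding Whom to Evacuate

The *profit* of a set $O\subseteq F$ with a routing into $O$ is the total weight of the routing minus $w(O)$. We first treat populations in which every terminal can pay for its own facility.

▶ **Proposition 9.** *Let $T$ and terminals $S\subseteq F$ with positive masses $m_s\ge w_s$ be given. Consider only routings with start vector at most $m$. We can compute in polynomial time a set that, with some $O(T)$-routing, has at least the profit of every set with a $T$-routing.*

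**Proof.** Apply Lemma 6 and take a good bipartition $(S_0,S_1)$ of $H$. For each thin $s$, build $D_s\subseteq U_s\cap F$ from the empty set by adding vertices $v$ as long as one increases $g_s$ by more than $w_v$. Put $\gamma_s=g_s(D_s)\le m_s/20$. By construction and submodularity,
$$w(D_s)\le\gamma_s,\qquad g_s(A)-w(A)\le\gamma_s\ \text{ for all }A\subseteq U_s\cap F.\tag{4}$$

A thin terminal has *type 1* if $m_s-w(A_s)\ge\gamma_s+4h_s$. Otherwise it has *type 2* if $\gamma_s\ge h_s$, and *type 3* if $\gamma_s<h_s$. For $\sigma\in\{0,1\}$, define $\mu_\sigma\le m$ by
$$\mu_\sigma(s)=\begin{cases}10\gamma_s&\text{if $s$ has type 2,}\\18h_s&\text{if $s$ has type 3 and $s\in S_\sigma$,}\\m_s&\text{otherwise.}\end{cases}$$

Fix any set $O$ with a $T$-routing, and let $p$ be its profit. We construct sets $O_\sigma$ into which $\mu_\sigma$ has an $O(T)$-routing, such that the average of $\mu_\sigma(S)-w(O_\sigma)$ over $\sigma$ is at least $p$. The vectors $\mu_\sigma$ do not depend on $O$. It will therefore suffice to apply Proposition 8 to both vectors and return the more profitable result.

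*An upper bound on $p$.* For thin $s$, let $\omega_s$ be the weight of the walks from $s$ that stay in $U_s$. By (R1), Lemma 6(d) and (4), there are two cases:

- if $\omega_s\ge m_s/20$, then $w(O\cap U_s)\ge w(A_s)$;
- if $\omega_s<m_s/20$, then $\omega_s-w(O\cap U_s)\le\gamma_s$.

The total weight starting at $s$ is at most $\min\{m_s,\omega_s+4h_s\}$. For type 1, this weight minus $w(O\cap U_s)$ is thus at most $m_s-w(A_s)$ in both cases. For types 2 and 3, both cases give $\omega_s-w(O\cap U_s)\le\gamma_s+4h_s$, and all crossing walks of $s$ add at most $4h_s$.

For thick $s$, let $f_s$ be the weight of the walks from $s$ that do not end in a region of type 2 or 3. Let $U$ be the union of all regions. Every walk has now been counted, so $p+w(O\setminus U)$ is at most the sum of the shares in the following table.

| Terminal $s$ | Share | Facilities added to $O_\sigma$ |
|---|---|---|
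| type 1 | $m_s-w(A_s)$ | $A_s$ |
| type 2 | $\gamma_s+8h_s$ | $D_s$ |
| type 3 | $\gamma_s+8h_s$ | $s$, if $s\notin S_\sigma$ |
| thick, $f_s<m_s/2$ | $f_s$ | $s$, if $s\notin S_\sigma$ |
| thick, $f_s\ge m_s/2$ | $f_s$ | none |

*The profit of $O_\sigma$.* Let $O_\sigma$ consist of $O\setminus U$ and the facilities in the last column. For each terminal, take $\mu_\sigma(s)$ minus the cost of its added facilities, and average over $\sigma$. In the five rows, the result is at least
$$m_s-w(A_s),\qquad9\gamma_s,\qquad9h_s,\qquad m_s/2,\qquad m_s,$$
respectively. The third and fourth bounds use $m_s\ge w_s$. Each bound is at least the corresponding share, as required.

*The routing into $O_\sigma$.* The terminals of $S_\sigma$ in the third and fourth rows hold at most $20h_s$. They send everything to the other side by (R3). The remaining terminals of these two rows are open.

A terminal of type 2 now holds at most $110\gamma_s$, which it sends into $D_s$ by (R2). A terminal in the last row holds at most $101m_s\le202f_s$. It uses the walks counted in $f_s$, multiplied by at most 202. These walks end in $O\setminus U$ or in a region of type 1, and we redirect the latter by Lemma 6(c). By Lemma 6(b), each terminal of type 1 then holds $O(m_s)$, which it sends into $A_s$ by (R2). ◀

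To reduce an arbitrary population to this case, we show that a small marginal value implies a good connection to the existing facilities. The doubled network in the proof is the one used for trek separation in [18].

▶ **Lemma 10.** *Let a flow in $G_t$ with supplies at most $n$ deliver $\ell_v$ to each $v\in O$. Suppose that $\mathsf{flow}_t(S\cup\{v\})-\mathsf{flow}_t(S)\le w_v$ for all $v\in O$. Then the vector $((\ell_v-w_v)^+)_{v\in O}$ has an $8t$-routing into $S$.*

**Proof.** Take a reversed copy and an ordinary copy of $G_t$. Join each node of the first copy to the same node of the second by an arc of infinite capacity. Put supply $(\ell_v-w_v)^+$ at $v(t)$ in the first copy, and put sinks at the nodes $s(t)$, $s\in S$, in the second. A flow meeting these supplies projects to the required routing.

By the max-flow min-cut theorem, it suffices to prove the following for each $A\subseteq\{v\in O:\ell_v>w_v\}$: every cut separating the supply nodes of $A$ from the sinks has capacity at least $\ell(A)-w(A)$.

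Take such a cut of finite capacity $K$. Let $N_1$ contain the nodes of $G_t$ whose first copy is on the source side. Let $N_2$ contain those whose second copy is on the sink side. The joining arcs force $N_1\cap N_2=\emptyset$. Moreover, $K=K_1+K_2$, where $K_i$ is the capacity of the arcs of $G_t$ entering $N_i$.

Decompose a maximum flow into $A$ in $G_t$ into paths. They end in $N_1$, so those not contained in $N_1$ have weight at most $K_1$. Likewise, all but $K_2$ of a maximum flow into $S$ is contained in $N_2$. The two remaining flows share no node, so their sum is feasible. Hence
$$\ell(A)+\mathsf{flow}_t(S)-K\le\mathsf{flow}_t(A\cup S)\le\mathsf{flow}_t(S)+w(A),$$
where the second inequality follows from submodularity. ◀

▶ **Theorem 11.** *There is an absolute constant $C_1$ such that, given an undirected network, nonnegative rational costs and $t\ge1$, we can compute in polynomial time $Q\subseteq F$ with*
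$$\mathsf{flow}_{C_1t}(Q)-w(Q)\ \ge\ \max_{O\subseteq F}\{\mathsf{flow}_t(O)-w(O)\}.$$

**Proof.** Build $S\subseteq F$ from the empty set by adding vertices $v$ as long as one increases $\mathsf{flow}_t$ by more than $w_v$. Augmenting the flow after each addition does not change the amounts delivered to earlier facilities. So some flow in $G_t$ delivers exactly $w_s$ to each $s\in S$. By Lemma 3, we can compute an $8t$-routing $\Pi_1$ with this end vector and a start vector $\mu\le n$.

By Proposition 1(c), raise $\mu$ to a vector $\mu^*\le n$ of total $\mathsf{flow}_{64t}(S)$ that can be evacuated to $S$ by time $64t$. Compute an $O(t)$-routing $\Pi_2$ of $\mu^*-\mu$ into $S$. Let $m$ be the end vector of $\Pi_1+\Pi_2$, so that $m_s\ge w_s$ for $s\in S$.

Fix $O\subseteq F$. We claim that some set, with an $O(t)$-routing whose start vector is at most $m$, has profit at least $\mathsf{flow}_t(O)-w(O)$. Given the claim, we apply Proposition 9 to the terminals of positive mass and precede the resulting routing by $\Pi_1+\Pi_2$. Lemma 3(a) then proves the theorem.

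Let $X$ attain the minimum in Proposition 1(b) for $S$ and deadline $64t$. We have $\mu^*\le n$ and $\mu^*(X)\le o_{64t}(X,S)$, and the total of $\mu^*$ equals that minimum. Therefore
$$\mu^*=n\text{ on }V\setminus X,\qquad\mu^*(X)=o_{64t}(X,S).\tag{5}$$

Decompose a maximum flow into $O$ in $G_t$. Suppose that $v\in O$ receives $a_v$ from $X$ and $b_v$ from $V\setminus X$. Put
$$\Gamma=\sum_{v\in O}\min\{a_v,(a_v+b_v-w_v)^+\},\qquad O'=\{v\in O:b_v>w_v\}.$$
Comparing the terms for each $v$ gives
$$\mathsf{flow}_t(O)-w(O)\le\Gamma+b(O')-w(O').\tag{6}$$

Following this flow and then the routing of Lemma 10 gives a $12t$-routing of weight $\Gamma$ from $X$ into $S$. Double it and add the walks of $\Pi_1$ that start in $X$. The result is a $32t$-routing, so Lemma 3(a) and (5) give $\mu^*(X)\ge2\Gamma+\mu(X)$. Thus, if $p_s$ is the weight that $\Pi_2$ sends from $X$ to $s$, then
$$\sum_sp_s\ge2\Gamma,\qquad p_s\le m_s-w_s.$$

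Next, reverse the walks of $\Pi_1+\Pi_2$ that start outside $X$. By (5), they restore the whole population of $V\setminus X$, so we can continue along the flow into $O'$. This gives an $O(t)$-routing of profit $b(O')-w(O')$ whose start vector $f$ satisfies $f_s\le m_s-p_s$.

Modify this routing at each terminal with $p_s>0$ as follows.

- If $f_s\ge p_s/2$, scale the walks from $s$, by a factor at most 2, so that they carry $p_s/2$ more.
- If $f_s<p_s/2$, open $s$ and replace its walks by a trivial walk of weight $m_s$. This gains at least $m_s-w_s-f_s\ge p_s/2$.

The start vector remains at most $m$, and the total gain is at least $\Gamma$. The claim now follows from (6). ◀

### 3.4 Meeting the Budget

▶ **Lemma 12.** *Let $t\ge1$, sets $A,B\subseteq F$ and rationals $\alpha\ge\beta\ge0$ with $\alpha+\beta=1$ be given. We can compute in polynomial time $Q\subseteq F$ with*
$$\mathsf{flow}_{O(t)}(Q)\ge\alpha\,\mathsf{flow}_t(A)+\beta\,\mathsf{flow}_t(B),\qquad w(Q)<\alpha w(A)+\beta w(B)+w_{\max}.$$

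**Proof.** Treat $A$ and $B$ as disjoint, using two copies of a common vertex. Compute $O(t)$-routings of weights $\mathsf{flow}_t(A)$ and $\mathsf{flow}_t(B)$ into the two sets, each with start vector at most $n$. Divide the evacuees of each vertex, fractionally, according to their destinations in the two routings.

Let $b_{ij}$ be the amount of *shared* evacuees, who go to $i\in A$ in one routing and to $j\in B$ in the other. Let $\pi_v$ be the amount of *private* evacuees, who go to $v$ in one routing and are not moved in the other. Our target is
$$\sum_{i,j}b_{ij}+\alpha\pi(A)+\beta\pi(B).\tag{7}$$
Reversing one routing and following the other moves $O(b_{ij})$ between $i$ and $j$, for all pairs at once, by an $O(t)$-routing. After the two original routings, everything below consists of a constant number of such moves.

*Step 1: stationing the evacuees.* Put $b_j=\sum_ib_{ij}$. Call $j\in B$ *rich* if $\pi_j\ge2b_j$ and *poor* otherwise. The private evacuees of a rich $j$ are stationed at $j$. Those of a poor $j$ are distributed over $A$ in proportion to the $b_{ij}$. All other private or shared evacuees go to their own destination in $A$. Let $M_i\ge\sum_jb_{ij}$ be the amount now at $i$.

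Call the shared evacuees of poor vertices *marked*. There are $q_i=\sum_{j\text{ poor}}b_{ij}$ of them at $i$. Let $J_i$ be the set of poor $j$ with $b_{ij}>b_j/2$. These sets are disjoint. Call $i$ an *owner* if $\sum_{j\in J_i}b_{ij}>q_i/2$.

Define a graph on $A$ with weights
$$h_{ii'}=\sum_{j\text{ poor}}b_{ij}b_{i'j}/b_j\qquad(i\ne i').$$
Two moves send $O(h_{ii'})$ along all of its edges. Its degrees $h_i=\sum_{j\text{ poor}}b_{ij}(1-b_{ij}/b_j)$ satisfy $h_i\le q_i$, and $q_i\le4h_i$ if $i$ is not an owner. Divide the non-owners into three classes:

- the set $R$ of those with $M_i\ge1000q_i$;
- the *boundary* vertices, which lie outside $R$ and have weight at least $h_i/10$ to $R$;
- the remaining vertices, called *inner*.

Take a good bipartition of this graph. Choose the side on which the inner vertices have the larger total cost, and *drop* its inner vertices. A dropped $i$ has weight at least $h_i/5-h_i/10=h_i/10$ to vertices on the other side and outside $R$. It passes on everything that it holds or later receives, in proportion to these weights. This is possible because $M_i\le4000h_i$.

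At most $40h_{ii'}$ marked evacuees are passed along an edge $ii'$. So a vertex $i$ now holds at most $q_i+40h_i$ marked evacuees, and a vertex of $R$ still holds exactly $q_i$.

*Step 2: a fractional choice.* Introduce a variable $y_v$, indicating whether $v$ is open, for each rich vertex of $B$ and each undropped vertex of $A$. Whenever an owner $i$ is closed, we open $J_i$. No other vertex is opened. The initial values are:

- $y_j=\beta$ for rich $j$;
- $y_i=1$ for undropped inner vertices and for owners with $w_i\le w(J_i)$, and these values stay fixed;
- $y_i=\alpha$ for all other undropped $i\in A$.

The cost is an affine function of $y$, in which every unfixed variable has a coefficient in $[0,w_{\max}]$. The undropped inner vertices account for at most half of the cost of all inner vertices, and $1/2\le\alpha$. An owner together with $J_i$ costs at most $\alpha w_i+\beta w(J_i)$. Hence the initial cost is at most $\alpha w(A)+\beta w(B)$.

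*Step 3: counting evacuees.* For integral $y$, we save the following evacuees.

1. Everybody stationed at an open vertex is saved.
2. A closed owner sends its marked evacuees, at most $41q_i$, into $J_i$.
3. A closed rich $j$ sends $2b_{ij}$ to each $i$. A closed $i\in R$ sends $1000h_{ii'}$ to each $i'$. Dropped vertices pass these evacuees on, and they are saved if their final vertex is open.

The senders in item 3 have enough evacuees, by the definitions of rich vertices and of $R$. A dropped $i$ receives at most $2M_i+1000h_i=O(h_i)$. Hence all these movements form an $O(t)$-routing.

In item 3, the final vertex differs from the sender, since dropped vertices pass nothing to $R$ or $B$. The number saved is therefore a polynomial
$$\Phi(y)=(\text{an affine function of }y)+\sum_{v\ne v'}\rho_{vv'}(1-y_v)y_{v'},\qquad\rho_{vv'}\ge0.\tag{8}$$

We show that the initial value of $\Phi$ is at least (7). Every undropped vertex of $A$ has $y_i\ge\alpha\ge1/2\ge\beta$. So item 1 counts the private evacuees at least as (7) does, and it falls short by at most $\beta$ for each shared evacuee.

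For a rich $j$, the shortfall is at most $\beta b_j$. Item 3 makes up for it by contributing at least $(1-\beta)\cdot2b_j\cdot\frac12\ge\beta b_j$.

Marked evacuees at inner vertices and owners are counted fully by items 1 and 2. The other marked evacuees are in $R$ or at boundary vertices. With $h(R)=\sum_{i\in R}h_i$, the boundary vertices have total degree at most $10h(R)$. The shortfall for marked evacuees is therefore at most
$$\beta\,(4+44\cdot10)\,h(R)=444\,\beta\,h(R).$$
Through item 3, the vertices of $R$ contribute at least $(1-\alpha)\cdot1000h(R)\cdot\frac12=500\,\beta\,h(R)$, which is enough.

*Step 4: rounding.* We use pipage rounding [1]. By (8), $\Phi$ is affine in each variable and convex along every direction that raises one variable and lowers another. First set each unfixed variable with zero cost coefficient to the better of 0 and 1.

While two variables are fractional, move them in opposite directions at constant cost, to the better end of the feasible segment. This makes one of them integral. If a fractional variable remains, set it to the better of 0 and 1. The value of $\Phi$ never decreases, and only the last operation can raise the cost, by less than $w_{\max}$. ◀

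We can now prove the main theorem.

▶ **Theorem 13.** *There is an absolute constant $C$ such that, for every undirected dynamic flow network and every integer $t\ge1$, the following sets can be computed in deterministic polynomial time.*

(a) *For an integer $\kappa\ge0$, a set $Q\subseteq F$ with $w(Q)<\kappa+w_{\max}$ and*
$$\mathsf{flow}_{Ct}(Q)\ge\max\{\mathsf{flow}_t(O):O\subseteq F,\ w(O)\le\kappa\}.$$
*In particular, $|Q|\le\kappa$ for unit costs.*

(b) *If Problem 2 is feasible, a set $Q\subseteq F$ with $\mathsf{flow}_{Ct}(Q)=n(V)$ whose cost is at most the optimum of Problem 2.*

**Proof.** Part (b) is Proposition 8 with $\mu=n$ and $T=4t$, combined with Lemma 3(a).

For (a), let $\mathrm{OPT}$ denote the maximum. If $w(F)\le\kappa$, return $F$. Otherwise, let $S_\lambda$ be the output of Theorem 11 for the costs $\lambda w$ when $\lambda>0$, and let $S_0=F$. With $t'=C_1t$, we have
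$$\mathsf{flow}_{t'}(S_\lambda)\ge\mathrm{OPT}+\lambda\,(w(S_\lambda)-\kappa).\tag{9}$$
For $\lambda=n(V)+1$, comparison with the empty set in Theorem 11 shows that $w(S_\lambda)=0$. Bisection therefore finds $\lambda_1>\lambda_2$ with
$$w(S_{\lambda_1})\le\kappa<w(S_{\lambda_2}),\qquad\lambda_1-\lambda_2<1/w(F).$$

Choose $\alpha_1,\alpha_2\ge0$ with sum 1 and $\alpha_1w(S_{\lambda_1})+\alpha_2w(S_{\lambda_2})=\kappa$. By (9),
$$\alpha_1\mathsf{flow}_{t'}(S_{\lambda_1})+\alpha_2\mathsf{flow}_{t'}(S_{\lambda_2})\ge\mathrm{OPT}-(\lambda_1-\lambda_2)\,\alpha_2\,(w(S_{\lambda_2})-\kappa)>\mathrm{OPT}-1.$$
Apply Lemma 12 at deadline $t'$, taking as $A$ the set with the larger coefficient. We obtain $Q$ with $w(Q)<\kappa+w_{\max}$ and $\mathsf{flow}_{Ct}(Q)>\mathrm{OPT}-1$. Since flow values are integers, $\mathsf{flow}_{Ct}(Q)\ge\mathrm{OPT}$. ◀

▶ **Corollary 14.** *Given an undirected network, $\kappa$ and $p$, suppose that there is a least deadline $t^*\ge1$ by which some $\kappa$ vertices of $F$ receive $p$ evacuees. We can find in polynomial time at most $\kappa$ vertices of $F$ that receive $p$ evacuees by time $Ct^*$.*

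**Proof.** Lemma 3(a) gives $t^*\le2(d(E)+n(V)+1)$. For unit costs, the output of Theorem 13(a) satisfies $\mathsf{flow}_{Ct}(Q)\ge p$ whenever $t\ge t^*$. Binary search finds a $t$ at which this test succeeds and either $t=1$ or the test fails at $t-1$. Then $t\le t^*$. ◀

## 4 Hardness Results

The standard reduction from maximum coverage shows that both the longer deadline and the undirected edges are needed.

▶ **Proposition 15.** *Fix $\varepsilon>0$ and $C\ge1$, and let all costs be 1. Unless P = NP, no polynomial-time algorithm always finds at most $\kappa$ facilities that receive, by time $\lfloor Ct\rfloor$, a $1-1/e+\varepsilon$ fraction of the optimum of Problem 1, in any of the following cases:*

(a) *$C<2$ and $F=V$;*

(b) *$C<3$ and $F$ is arbitrary;*

(c) *$C$ is arbitrary and edges may be directed.*

**Proof.** Take the incidence graph of a maximum coverage instance in which every element lies in some set. Put one evacuee on each element, and give every edge capacity 1 and transit time $t$. For deadlines in $[t,3t)$, facilities on sets receive exactly the elements that they cover. For (b), let $F$ consist of the sets.

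Before time $2t$, a facility on an element receives only that element, so it can be replaced by a set containing it. This handles (a). For (c), direct the edges from elements to sets, so that both observations hold for every deadline at least $t$. In each case, the algorithm would approximate maximum coverage within $1-1/e+\varepsilon$, which is NP-hard [7]. ◀

For general costs, some excess over the budget in Theorem 13(a) is also unavoidable unless P = NP. On a network without edges, the deadline is irrelevant and Problem 1 is the knapsack problem.

## 5 Concluding Remarks

On undirected networks, the ratios $1-1/e$ and $O(\log n(V))$ obtained from submodularity in [19] can both be replaced by 1 if the deadline is extended by a constant factor. The comparison is always with the optimum at the original deadline.

The result is theoretical. The constant $C$ is the product of the losses in several reductions, and it is far too large for planning purposes. We have not optimized it or implemented the algorithm. For $F=V$ we only know the lower bound 2, and determining the best constant is the main open question. It also remains open whether a factor $1+\varepsilon$ in time suffices to save a $1-\varepsilon$ fraction of the optimum on planar road networks.
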